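# HOW MUCH OF THE OLD NETWORK MUST BE REMEMBERED? MEMORY AND LATENCY IN CHANGE LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded change in a Gaussian graphical model on $p$ vertices can be localized from polylogarithmically many samples, provided the old model is available. For a dense network, keeping that model means storing about $p^2$ weights. We ask how far it can be compressed before the change occurs, and what the compression costs in latency. We show that $O(p^2\log p/n)$ bits suffice for latency $n$ whenever $C\log p\le n\le p$. The summary consists of rounded residual vectors of the old model, and decoding takes polynomial time. No method improves on this by more than a constant factor for $n\le p^{1/2-\varepsilon}$, or by more than a logarithmic factor for $n\le p^{1-\varepsilon}$. In particular, logarithmic latency requires $\Theta(p^2)$ bits, even if the old graph is known and only one edge appears.

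***Index Terms***— change localization, Gaussian graphical models, sketching, memory lower bounds

## 1. INTRODUCTION

Gaussian graphical models describe networked systems through the zero pattern of a precision matrix. When such a system changes, one wants the new graph after as few observations as possible. Zahin, Li and Dasarathy [1] call this task *change localization*, and call the number of observations the *latency*. They assume that each row of the precision matrix moves by at most $\Delta$ in $\ell_1$ norm. Their algorithm, FOLk-DGM, learns only the difference from the old weights, so its latency does not depend on how dense the network is.

FOLk-DGM is presented as memory efficient because it does not store its samples. But those samples amount to only $p\,\mathrm{polylog}(p)$ numbers, while the old weights can amount to $p^2$. The main storage cost is therefore the old model. We ask whether this cost is necessary. With the model parameters held fixed, our contributions are the following.

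1. **A Short Summary.** It is enough to keep $O((p/n)\log p)$ residual vectors of the old model, at four bits per coordinate on average. Together with $n$ new samples, they determine the new graph in polynomial time. No sparsity or condition number bound is needed.

2. **A Sharp Tradeoff.** For $C\log p\le n\le p^{1/2-\varepsilon}$, the optimal summary has $\Theta(p^2\log p/n)$ bits. The lower bound allows arbitrary encoders and unlimited computation.

3. **Almost Linear Latency.** The product of memory and latency remains $\Omega(p^2)$ up to $n=p^{1-\varepsilon}$.

## 2. RELATED WORK

FOLk-DGM builds on the multiplicative weights methods of [2, 3] and keeps the old weights in full. Differential network estimators [4] use old samples instead, but their guarantees depend on the size of the entire difference, which here can be of order $p$. Transfer learning for precision matrices [5] also retains old data and does not limit storage. Covariance and precision sketches [6, 7] compress matrices that are sparse. Memory lower bounds such as [8, 9] restrict the state kept while samples arrive, and communication bounds such as [10, 11] concern parties who see different coordinates of the same samples. In our problem the new samples are fully available, and only the description of the reference model is restricted. We know of no earlier tradeoff for this problem.

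Several of our tools are borrowed. Random projection followed by rounding is a standard sketch for inner products [12]. Our decoder combines a linear program in the style of CLIME [13] with a spectral shrinkage used in deconfounding [14]. Transportation inequalities were used to prove strong data processing inequalities in [15, 16], and Section 6.4 uses the Gaussian case of Wang's Harnack inequality [17]. Hiding one precision entry behind many small perturbations is familiar from [18].

The closest lower bound is that of Kong and Valiant [19]. They show that estimating a residual variance accurately, with unknown covariance, needs almost linearly many samples. Their estimator has no advice about the model. Our Lemma 6.3 is a version of their result for a pair of models that differ by a bounded change, proved with a second-moment overlap argument in the spirit of [20]. The main new step is to show that $o(p^2/n)$ bits of arbitrary advice do not help.

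## 3. NOTATION AND PRELIMINARIES

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. A symmetric $D$ satisfies $\|D\|\le\|D\|_{1,\infty}$. We write TV, KL and $\mathcal W_2$ for total variation, relative entropy and quadratic Wasserstein distance.

Let $K_0$ and $K_1$ be the precision matrices before and after a known change point. The graph of $K$ has an edge $\{i,j\}$ when $K_{ij}\ne0$. We use the parameters of [1], in units where $K_{\max}=1$.

**Assumption 3.1.** $\|K_1-K_0\|_{1,\infty}\le\Delta$.

**Assumption 3.2.** Both matrices satisfy $K_{ii}\le1$ and $(K^{-1})_{ii}\le\sigma$ for all $i$, and $|K_{ij}|\ge\kappa\sqrt{K_{ii}K_{jj}}$ on every edge.

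Since $K_{ii}\ge1/(K^{-1})_{ii}$, we have $\sigma\geq 1$, and every edge has $|K_{ij}|\ge\kappa/\sigma$.

**Problem Setup.** As in [1], $K_0$ is known exactly before the change. An encoder maps it to an $M$-bit summary $S$, and $K_0$ is then discarded. A decoder receives $S$ and $n$ independent samples from $\mathcal N(0,K_1^{-1})$. Both may be randomized. Let $M^*(n)$ be the least $M$ for which the decoder can output the graph of $K_1$ with probability at least $3/4$, for every pair satisfying the assumptions.

We use three standard facts.

**(F1) Concentration [21].** Let $z_1,\dots,z_b$ be i.i.d. with $\mathbb Ee^{u^\top z}\le e^{u^\top Hu/2}$ for all $u$. For fixed $u,v$ and $1\le t\le b$, with probability at least $1-2e^{-t}$,
$$\Big|u^\top\Big(\tfrac1b\textstyle\sum_l z_lz_l^\top-\mathbb Ezz^\top\Big)v\Big|\le C\sqrt{(u^\top Hu)(v^\top Hv)\,t/b}.$$
If $g\sim\mathcal N(0,I_n)$, $\|W\|\le1$ and $1\le t\le n$, then $|g^\top Wg-\operatorname{tr}W|\le C\sqrt{nt}$ with the same probability. A standard Gaussian $n\times d$ matrix with $n\le d$ has norm at most $3\sqrt d$ with probability at least $1-2e^{-cd}$.

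**(F2) Talagrand's inequality [22].** If $\mu$ is the image of a standard Gaussian under a $c_0$-Lipschitz map, then $\mathcal W_2^2(\nu,\mu)\le2c_0^2\,\mathrm{KL}(\nu\|\mu)$ for every $\nu$.

**(F3) Smoothing.** By convexity of KL,
$$\mathrm{KL}\big(\nu*\mathcal N(0,s^2I)\,\big\|\,\mu*\mathcal N(0,s^2I)\big)\le \mathcal W_2^2(\nu,\mu)/(2s^2).$$

## 4. THE RESIDUAL SKETCH ALGORITHM

If $x\sim\mathcal N(0,K^{-1})$, then $(Kx)_i$ is a multiple of the residual from regressing $x_i$ on the other coordinates, and is independent of them. The vector $Kx$ has covariance $K$. Our summary stores $b$ such vectors from the old model.

**Key Idea of the Algorithm.** The stored vectors give an estimate $\widehat K_0$ of rank at most $b$. It is poor in operator norm, but the decoder only needs its product with the new sample covariance. In a well-conditioned model, the columns of that covariance have squared norm of order $p/n$. Each entry of the product then has error of order $\sqrt{p/(nb)}$. In general the columns can be much longer, so we first shrink the large eigenvalues.

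Fix an accuracy $\gamma\in(0,1)$ and a failure probability $\delta\in(0,1)$. With $C$ a large absolute constant, put
$$R=1+\Delta,\qquad L=\log\frac{2p}\delta,\qquad \zeta=\frac{\gamma^2}{400R},$$
$$\lambda=C\Big(\frac{\sigma p}n+\frac{\sigma^{3/2}}\zeta\Big),\qquad b=\Big\lceil\frac{C\sigma R\lambda L}{\zeta^2}\Big\rceil .$$

> **Algorithm 1** SUMMARIZING THE OLD MODEL
>
> **Input:** $K_0$.
> 1. Draw $b$ independent vectors from $\mathcal N(0,K_0)$.
> 2. Round each coordinate, independently and without bias, to an adjacent integer. Call the results $z_1,\dots,z_b$.
> 3. Store each integer $x$ in signed unary, using $|x|+2$ bits. Abort if the total exceeds $4bp$.

> **Algorithm 2** LOCALIZING FROM THE SUMMARY
>
> **Input:** $z_1,\dots,z_b$ and the new samples $X\in\mathbb R^{n\times p}$.
> 1. Set $\widehat K_0=b^{-1}\sum_lz_lz_l^\top$.
> 2. Set $W=(I_n+XX^\top/(n\lambda))^{-1}$, $T=X^\top WX/n$ and $\tau=\operatorname{tr}W/n$.
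> 3. For each $i$, let $\widehat u_i$ minimize $|T(\widehat K_0e_i+u)-\tau e_i|_\infty$ over $|u|_1\le R$.
> 4. Let $\widehat K_1$ have columns $\widehat K_0e_i+\widehat u_i$. For $i<j$, **declare** an edge if $|(\widehat K_1)_{ij}|>\kappa/(2\sigma)$.

Step 3 consists of $p$ linear programs, which can be solved in parallel.

## 5. THEORETICAL GUARANTEES

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold and $C\sigma L/\zeta^2\le n\le p$. With probability at least $1-\delta$, Algorithm 1 does not abort and $\|\widehat K_1-K_1\|_{\max}\le\gamma$. With $\gamma=\kappa/(3\sigma)$, Algorithm 2 then returns the new graph. Consequently, for a constant $C'=C'(\Delta,\sigma,\kappa)$,*
$$M^*(n)\le C'\,\frac{p^2\log p}{n}\qquad\text{for }C'\log p\le n\le p .$$

*Proof.* Let $X_i$ be column $i$ of $X$, and put $\eta_i=XK_1e_i$. Then $\eta_i\sim\mathcal N(0,(K_1)_{ii}I_n)$ is independent of the other columns, and $X_i=\eta_i/(K_1)_{ii}+m_i$, where $m_i$ is the conditional mean of $X_i$ given those columns.

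We apply (F1) $O(p^2)$ times, with $t$ a large multiple of $L$. All the resulting bounds hold together with probability at least $1-\delta$. To begin with,
$$|X_i|^2,\ |m_i|^2\le2\sigma n,\qquad|\eta_i|^2\le2n,\qquad\|XK_1^{1/2}\|\le3\sqrt p .$$
Also $0\preceq T\preceq X^\top X/n$ and $T\preceq\lambda I$. Since $W\succeq I-XX^\top/(n\lambda)$, we have $\tau\ge1-2\sigma p/(n\lambda)\ge1/2$.

*Step 1: $K_1T$ is close to $\tau I$.* Its $(i,j)$ entry is $\eta_i^\top WX_j/n$. Define $W_i$ like $W$, with column $i$ of $X$ removed. The resolvent identity gives $\|W-W_i\|\le2\sigma/\lambda$. Replacing $W$ by $W_i$ therefore changes the entry, and $\tau$, by at most $4\sigma^{3/2}/\lambda$.

Now condition on all columns except $X_i$. For $j\ne i$, the variable $\eta_i^\top W_iX_j/n$ is centered Gaussian with variance at most $2\sigma/n$. The same holds for $\eta_i^\top W_im_i/n$. The remaining term for $j=i$ is $\eta_i^\top W_i\eta_i/(n(K_1)_{ii})$, which is $\operatorname{tr}W_i/n+O(\sqrt{L/n})$. Hence
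$$\|K_1T-\tau I\|_{\max}\le O\big(\sqrt{\sigma L/n}+\sigma^{3/2}/\lambda\big)\le\zeta. \tag{1}$$

*Step 2: the sketch error is small.* The matrix $\bar K=\mathbb Ez_1z_1^\top$ equals $K_0$ plus a diagonal matrix with entries in $[0,1/4]$. By Hoeffding's lemma, (F1) applies to the $z_l$ with $H=K_0+I/4\preceq K_1+RI$. We have $H_{ii}\le5/4$ and
$$(THT)_{jj}\le\frac{|K_1^{1/2}X^\top WX_j|^2}{n^2}+R\lambda T_{jj}\le\frac{18\sigma p}n+2R\sigma\lambda\le3R\sigma\lambda .$$
The $z_l$ are independent of $X$, so the choice of $b$ gives
$$\|T(\widehat K_0-\bar K)\|_{\max}\le\zeta,\qquad\|\widehat K_0-\bar K\|_{\max}\le\zeta. \tag{2}$$
In particular $\operatorname{tr}\widehat K_0\le2p$. Since $|x|\le x^2$ for integers, the summary has at most $b\operatorname{tr}\widehat K_0+2bp\le4bp$ bits.

*Step 3: the linear program is accurate.* The vector $u_i=(K_1-\bar K)e_i$ is feasible. By (1) and (2), its objective value is at most $2\zeta$. So $v=\widehat u_i-u_i$ satisfies $|v|_1\le2R$ and $|Tv|_\infty\le4\zeta$, which gives $v^\top Tv\le8R\zeta$. Moreover $(K_1TK_1)_{jj}\le|\eta_j|^2/n\le2$. By (1) and Cauchy–Schwarz,
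$$\tau|v_j|\le|e_j^\top K_1Tv|+2R\zeta\le4\sqrt{R\zeta}+2R\zeta\le\gamma/4 .$$
Thus $|v|_\infty\le\gamma/2$, and the second bound in (2) finishes the proof. ∎

**Theorem 5.2.** *Fix $\Delta>0$, $\sigma\ge8$ and $\varepsilon\in(0,1/2)$. There is $c=c(\Delta,\varepsilon)>0$ such that the following hold for all large $p$.*

*(a) If $\kappa\le\kappa_0(\Delta)$ and $n\le p^{1/2-\varepsilon}$, then $M^*(n)\ge c\,p^2\log p/n$.*

*(b) If $\kappa\le\kappa_1(\Delta,\varepsilon)$ and $n\le p^{1-\varepsilon}$, then $M^*(n)\ge c\,p^2/n$.*

*Here $\kappa_0,\kappa_1>0$ do not depend on $p$. Both bounds hold even if the old graph is given to the decoder and the new graph differs from it by at most one added edge.*

The proof is in Section 6.

**Remark 5.3.** Theorems 5.1 and 5.2(a) give $M^*(n)=\Theta(p^2\log p/n)$ in their common range. At latency $\Theta(\log p)$, a constant number of bits per pair of vertices is thus necessary and sufficient. Throughout this range, the $np$ numbers in the new sample are fewer, by a power of $p$, than the bits that must be kept about the old model.

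**Remark 5.4.** The hard networks are dense, as they must be, since a sparse $K_0$ can simply be stored. The hard changes add one edge and move many existing weights by $O(1/p)$ each. The row-wise norm in Assumption 3.1 permits exactly this kind of change.

## 6. PROOF OF THE LOWER BOUNDS

We build a network with many *probe* vertices, each attached to a random direction in a common background. A short summary says little about the data at a typical probe (Section 6.2). A change at that probe can be simulated from unchanged data (Section 6.3). We then choose changes that cannot be recognized without advice (Sections 6.4 and 6.5).

In this section, constants may depend on $\Delta$ and $\varepsilon$.

### 6.1. The hard instances

Let $d=\lfloor p/3\rfloor$, and leave any spare vertices isolated. Fix an integer $r\ge1$. For $g\sim\mathcal N(0,I_r)$, choose $\rho\ge1$ so that $\rho g/\max(1,|g|)$ has identity covariance. Let $V_1,\dots,V_d$ be independent $d\times r$ matrices whose rows are independent copies of this vector divided by $\sqrt d$. Put $a_j=V_je_1$. Each $V=V_j$ has the following properties:

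- Its rows have norm at most $\rho/\sqrt d$, and $\mathbb E\|V^\top V-I\|_F=O(d^{-1/2})$.
- It is a $(\rho/\sqrt d)$-Lipschitz image of a standard Gaussian.
- Its law is invariant under right multiplication by orthogonal matrices. Given the absolute values of its entries, their signs are independent and uniform.

In the old model, the background is $z\sim\mathcal N(0,I_d)$ and the probes are $y_j=\alpha a_j^\top z+\xi_j$ for $j\le d$, with independent standard Gaussian noise. There are also $d$ independent standard Gaussians $y_j'$.

Put $\eta_0=\min(1,\Delta)/(10\rho^2)$. A *gadget* is a symmetric matrix, indexed by $0,\dots,r$, of the form
$$P=\begin{pmatrix}k&-\alpha e_1^\top\\-\alpha e_1&I_r+B\end{pmatrix},\qquad\alpha>0,\quad B\preceq0,\quad\|P-I\|\le\eta_0 .$$
To *install $P$ at $i$*, give $(y_i,z)$ the precision matrix
$$P[V_i]=\begin{pmatrix}k&-\alpha a_i^\top\\-\alpha a_i&I_d+V_iBV_i^\top\end{pmatrix},$$
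and keep the conditional law of all other variables. Note that $\|P[V_i]-I\|\le\rho^2\eta_0\le1/10$.

In the full precision matrix, the $(y_i,y_i)$ entry moves from $1$ to $k$. The background block moves by $V_i(B-\alpha^2e_1e_1^\top)V_i^\top$, whose entries are at most $2\eta_0\rho^2/d$ in absolute value. Nothing else moves.

Take as vertices the coordinates of $z$ and the variables $x_j^\pm=(y_j\pm y_j')/\sqrt2$. Let $K^\circ$ be their precision matrix, before or after the change. Then $\|K^\circ-I\|_{\max}\le1/2$, and all variances are at most $2$.

To make all edges strong, let $F$ have row $(1,0)$ at each $x_j^+$, row $(0,1)$ at each $x_j^-$, and row $(1,1)$ at each background vertex. Our instance is
$$K=(K^\circ+FF^\top)/4 .$$
Its diagonal entries are at most $1$ and its variances are at most $8$. The entries between some $x_j^+$ and some $x_l^-$ vanish, except that the $(x_i^+,x_i^-)$ entry becomes $(k-1)/8$ after the change. All other entries are at least $1/8$. So the old graph is fixed, and installing $P$ adds one edge exactly when $k\ne1$. Both assumptions hold for $\kappa\le|k-1|/8$, or for $\kappa\le1/8$ if $k=1$.

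The term $FF^\top$ costs only two samples. Given $n+2$ samples $X$ with precision $K^\circ$, form $Y=XF+\xi$ with standard Gaussian $\xi$. Given $Y$, the rows of $X$ are independent, with covariance $(K^\circ+FF^\top)^{-1}$ and with means given by a fixed linear map of the rows of $Y$. Choose, as a function of $Y$, a matrix $\Phi$ with $n$ orthonormal rows and $\Phi Y=0$. Then $2\Phi X$ consists of $n$ independent samples with precision $K$.

We may therefore rename $n+2$ as $n$ and assume that the decoder observes $(y_1,\dots,y_d,z)$. It can generate the $y_j'$ itself.

**Approximate orthonormality.** Let $\bar V=V(V^\top V)^{-1/2}$. Every Gaussian law of one probe $y$ and the background used below has the following form. The covariance of $(y,\bar V^\top z)$ is a smooth function of $V^\top V$, positive definite at $I$, and the rest of $z$ is independent and standard. Suppose two such laws agree when $V^\top V=I$. The Gaussian KL formula and Pinsker's inequality show that their $n$-fold products satisfy
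$$\mathrm{TV}\le C\sqrt n\,\|V^\top V-I\|_F. \tag{3}$$
The bound is trivial unless $V^\top V$ is near $I$. Its mean is $O(\sqrt{n/d})$.

### 6.2. A short summary says little about a typical probe

Let $N=C_1n$ for a large integer constant $C_1$. Let $Z$ be a standard Gaussian $N\times d$ matrix, independent of $S$ and the $V_j$. With independent standard Gaussian matrices $\xi_j',\xi_j''$ and $s^2=1-\alpha^2$, define
$$\widetilde U_j=\alpha(ZV_j+\xi_j'),\qquad U_j=\widetilde U_j+s\,\xi_j'' .$$
Then $Z$ and the vectors $U_je_1$ form $N$ samples from the old model.

Put $\omega_i=(S,Z,(U_j)_{j\ne i})$. Let $\mu_Z$ and $\nu_{\omega_i}$ be the laws of $\widetilde U_i$ given $Z$ and given $\omega_i$. The event $\mathcal E=\{\|Z\|\le3\sqrt d\}$ has probability $1-o(1)$. On it, (F2) applies to $\mu_Z$ with $c_0^2=\alpha^2(9\rho^2+1)\le s^2/2$, so
$$\mathcal W_2^2(\nu,\mu_Z)\le s^2\,\mathrm{KL}(\nu\|\mu_Z)\quad\text{for all }\nu. \tag{4}$$

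**Lemma 6.1.** *Let $\iota_i=\mathbb E[1_{\mathcal E}\,\mathrm{KL}(\nu_{\omega_i}\|\mu_Z)]$. Then*
$$\frac1d\sum_i\iota_i\le\bar\iota:=\frac{2\rho^2NM}{d^2}.$$

*Proof.* Write $\mathbf V=(V_1,\dots,V_d)$, and define $U$ and $\widetilde U$ likewise. We use only that $I(\mathbf V;S)\le M$, so $S$ may also include shared randomness.

For each value of $S$, optimally couple the conditional law of $\mathbf V$ with a draw $\mathbf V'$ from its unconditional law. By (F2), $\mathbb E\|\mathbf V-\mathbf V'\|_F^2\le2\rho^2M/d$. The coupling is independent of $Z$, so (F3) gives
$$I(\widetilde U;S\mid Z)\le\tfrac12\mathbb E\|Z(\mathbf V-\mathbf V')\|_F^2\le\rho^2NM/d. \tag{5}$$

Now fix $Z\in\mathcal E$. The pairs $(\widetilde U_j,U_j)$ are then independent, and $\omega_i\to\widetilde U_i\to U_i$ is a Markov chain. Hence
$$I(\widetilde U_i;\omega_i)=I(U_i;\omega_i)+I(\widetilde U_i;S\mid U).$$
By (4) and (F3), the first term on the right is at most half the left side. So $I(\widetilde U_i;\omega_i)\le2I(\widetilde U_i;S\mid U)$. The $\widetilde U_i$ remain independent given $U$, so
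$$\sum_iI(\widetilde U_i;S\mid U)\le I(\widetilde U;S\mid U)\le I(\widetilde U;S).$$
Average over $Z$ and apply (5). ∎

### 6.3. Simulating a change

Fix $i$. Let $\Phi$ be an $n\times N$ matrix with orthonormal rows, and let $y\in\mathbb R^n$. Write $\mathcal D(\Phi,y)$ for the data set with background $\Phi Z$, values $y$ at probe $i$, and values $\Phi U_je_1$ at each probe $j\ne i$.

**Lemma 6.2.** *For each gadget $P$ and large enough $C_1$, there is a randomized rule that sees only $U_i$ and returns $(\Phi,y)$, with the following properties.*

*(i) For fixed $\mathbf V$, the law of $\mathcal D(\Phi,y)$ is within total variation $0.01+C\sqrt n\|V_i^\top V_i-I\|_F$ of $n$ samples with $P$ installed at $i$.*

*(ii) If the law of the input is invariant under left multiplication by orthogonal matrices, then $\Phi$ is uniform and independent of $y\sim\mathcal N(0,(P^{-1})_{00}I_n)$.*

*Proof.* Block inversion gives $P^{-1}\succeq\operatorname{diag}(0,(I+B)^{-1})\succeq\operatorname{diag}(0,I)$. So we can draw $y\in\mathbb R^n$ and $Q\in\mathbb R^{n\times r}$ such that the rows of $\big(y,\frac{\alpha}{1+\alpha^2}Q\big)$ are independent centered Gaussians with covariance
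$$P^{-1}-\operatorname{diag}\big(0,\ I_r/(1+\alpha^2)\big).$$
Also draw a uniform orthogonal $N\times N$ matrix $O$.

If $Q^\top Q\preceq U_i^\top U_i$, we can append $N-n\ge r$ rows to $Q$ to make its Gram matrix equal to that of $OU_i$. So there is a matrix $\Phi_0$ with orthonormal rows, depending only on $(OU_i,Q)$, such that $\Phi_0OU_i=Q$. Otherwise let $\Phi_0$ be a fixed matrix with orthonormal rows. Return $\Phi=\Phi_0O$ and $y$.

For an invariant input, $O$ is independent of $(OU_i,Q,y)$. This proves (ii).

For (i), the rows of $U_i$ are independent Gaussians with covariance at least $I$, and $\mathbb E\|Q\|_F^2=O(n)$. So $\Phi U_i=Q$ with probability at least $0.99$ when $C_1$ is large. Gaussian regression gives
$$Z=U_iG^\top+Z^\perp,\qquad G=\alpha V_i(I+\alpha^2V_i^\top V_i)^{-1},$$
where $Z^\perp$ has independent $\mathcal N(0,(I+\alpha^2V_iV_i^\top)^{-1})$ rows. For $j\neq i$ we have $U_je_1=\alpha Za_j+\xi_j$ with $\xi_j$ standard. The matrix $Z^\perp$ and these $\xi_j$ are independent of each other and of $(U_i,Q,y,\Phi)$. Multiplying them by $\Phi$ therefore yields independent rows with the same laws.

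When $\Phi U_i=Q$, the new background is $QG^\top+\Phi Z^\perp$. This expression has independent Gaussian rows jointly with $y$, and the other probes have the correct conditional law given it. If $V_i^\top V_i=I$, each row $(y,z)$ has $\operatorname{Cov}(y,V_i^\top z)=P^{-1}$, as required. Now apply (3). ∎

### 6.4. Proof of Theorem 5.2(a)

Take $r=1$, $B=0$, $\alpha=\eta_0/2$ and $k=\alpha^2+1/(1+\alpha^2)>1$. This is a gadget with $(P^{-1})_{00}=1+\alpha^2$. Let $\mathsf N=\mathcal N(0,(1+\alpha^2)I_N)$. A prime on a measure denotes convolution with $\mathcal N(0,s^2I)$. Thus $\mu_Z'$ is the law of $U_i$ given $Z$.

*Step 1: without the summary, a probe looks like noise.* We claim that
$$\mathbb E\,\mathrm{TV}(\mu_Z',\mathsf N)=O\big((N^2/d)^{1/4}\big)=O(p^{-\varepsilon/2}). \tag{6}$$
The left side is the distance from the law of $(U_i,Z)$ to $\mathsf N\otimes\mathrm{law}(Z)$. By (3), at cost $O(\sqrt{N/d})$ we may condition on $|a_i|\ge1/2$ and replace $a_i$ by $\bar a=a_i/|a_i|$. With $\bar a^*$ an independent copy, Mehler's formula gives
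$$1+\chi^2=\mathbb E\Big(1-\frac{\alpha^2}{1+\alpha^2}\langle\bar a,\bar a^*\rangle\Big)^{-N}\le\mathbb Ee^{N|\langle\bar a,\bar a^*\rangle|}=1+O(N/\sqrt d).$$
The last step holds because, given the absolute values of the entries, the inner product is a Rademacher sum of variance $O(1/d)$. This proves (6).

*Step 2: fixing a probe.* Let $G_i$ be the old graph with the edge $\{x_i^+,x_i^-\}$ added. On unchanged data, the probabilities that the decoder outputs $G_1,\dots,G_d$ sum to at most one. So for some $i$, this probability is at most $3/d$ and also $\iota_i\le3\bar\iota$.

For a value $\omega$ of $\omega_i$, define two functions from $\mathbb R^N$ to $[0,1]$:

- $f_0(u)$ is the probability of output $G_i$ on $S$ and $\mathcal D(\Phi,\Phi u)$, with $\Phi$ uniform.
- $f_1(u)$ is the probability of output $G_i$ on $S$ and $\mathcal D(\Phi,y)$, with $(\Phi,y)$ produced from $u$ by Lemma 6.2.

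Lemma 6.2(ii) gives $\int f_0\,d\mathsf N=\int f_1\,d\mathsf N$. At $u=U_i$, the first data set has the law of unchanged data, so $\mathbb E\int f_0\,d\nu_\omega'\le3/d$. Lemma 6.2(i) and the correctness of the decoder give $\mathbb E\int f_1\,d\nu'_\omega\ge0.7$. In particular, $\int f_1\,d\nu'_\omega\ge1/4$ with probability at least $0.6$.

Put $\ell=30\bar\iota$. By Markov's inequality, some $\omega$ with $Z\in\mathcal E$ satisfies all of
$$\int f_1\,d\nu'\ge\frac14,\qquad\int f_0\,d\nu'\le\frac{30}d,\qquad\mathrm{KL}(\nu\|\mu)\le\ell,\qquad\mathrm{TV}(\mu',\mathsf N)\le p^{-\varepsilon/4},$$
where $\nu=\nu_\omega$ and $\mu=\mu_Z$.

*Step 3: the decoder must output $G_i$ too often.* Suppose that $\ell\le(\varepsilon/20)\log p$. Data processing gives $\ell\ge\frac14\log(1/\int f_1\,d\mu')-\log2$. So $\int f_1\,d\mu'\ge p^{-\varepsilon/5}/16$. Passing through $\mathsf N$, for large $p$,
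$$\beta:=\int f_0\,d\mu'\ge p^{-\varepsilon/5}/16-2p^{-\varepsilon/4}\ge p^{-\varepsilon/4}.$$

Let $\bar f(x)=\mathbb Ef_0(x+s\xi)$ with $\xi$ standard Gaussian, and define the probability measure $d\hat\mu=(\bar f/\beta)\,d\mu$. Then
$$0\le\mathrm{KL}(\hat\mu\|\mu)=\int\log(\bar f/\beta)\,d\hat\mu\le\log(1/\beta).$$
By (4) and the triangle inequality, $\mathcal W_2^2(\nu,\hat\mu)\le2s^2(\ell+\log(1/\beta))$. Cauchy–Schwarz, applied to the likelihood ratio of a Gaussian shift, gives
$$\bar f(\hat x)^2\le\bar f(x)\,e^{|x-\hat x|^2/s^2}.$$
Take logarithms and integrate over an optimal coupling of $x\sim\nu$ and $\hat x\sim\hat\mu$. With Jensen's inequality,
$$\log\int f_0\,d\nu'\ge\int\log\bar f\,d\nu\ge4\log\beta-2\ell\ge-1.1\,\varepsilon\log p .$$
Since $\varepsilon<1/2$, this contradicts $\int f_0\,d\nu'\le30/d$.

Therefore $60\rho^2NM/d^2=\ell>(\varepsilon/20)\log p$, which proves (a). ∎

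### 6.5. Proof of Theorem 5.2(b)

The bound (6) is useless beyond $n=\sqrt p$. For larger $n$ we compare two different changes.

**Lemma 6.3.** *There are an integer $r$ and gadgets $P_0,P_1$, with the same $\alpha$ and with $k_0=1<k_1$, such that the following holds for $n=O(d^{1-\varepsilon})$. The laws of $n$ samples from $\mathcal N(0,P_h[V]^{-1})$, $h=0,1$, each averaged over $V$, are at total variation distance $o(1)$.*

*Proof. Step 1: the gadgets.* Put $m=\lceil1/\varepsilon\rceil$ and $r=2m+3$. Let $\pi_0$ be uniform on $r+1$ distinct points of $(1,1+\eta_0/4)$. The $r+1$ functions $t^{-2},t^{-1},\dots,t^{2m+1}$ are linearly independent on these points. So a small perturbation of the weights gives a probability measure $\pi_1$ with the same support, the same moments of orders $0,\dots,2m+1$, a larger mean of $1/t$, and the same variance of $1/t$.

Let $J_h$ be the Jacobi matrix of $\pi_h$. It is tridiagonal, and its spectral measure at $e_0$ is $\pi_h$. The leading $(m+1)\times(m+1)$ blocks of $J_0$ and $J_1$ agree, because the matched moments determine them.

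The entry $(J_h^{-1})_{00}$ is the mean of $1/t$. The rest of that column has squared norm equal to the variance of $1/t$, which does not depend on $h$. Choose an orthogonal $O_h$ that maps this part of the column to a negative multiple of $e_1$, and set
$$P_h=D_hJ_h^{-1}D_h^\top,\qquad D_h=\operatorname{diag}\big((J_0^{-1})_{00}^{-1/2},\,O_h\big).$$
The eigenvalues of $P_h$ lie between $(1+\eta_0/4)^{-1}$ and $1+\eta_0/4$, and its lower block is at most $I$. So these are gadgets of the required kind.

*Step 2: reduction to a chain.* Undo the common scaling of the probe and absorb $O_h$ into $V$. We may take $n\asymp d^{1-\varepsilon}$, since extra samples can only increase the distance.

Write $J_h-\operatorname{diag}(0,I_r)=AA^\top$, where the Cholesky factor $A$ is lower bidiagonal. Rows $0,\dots,m$ of $A$ do not depend on $h$. Let $g_0,\dots,g_r$ be independent $\mathcal N(0,I_n)$ vectors, and put
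$$w_0=A_{00}g_0,\qquad w_l=A_{l,l-1}g_{l-1}+A_{ll}g_l .$$
Let $v_l$ be column $l$ of $V$. By (3), we may replace the data by $y=w_0$ and the background $\sum_{l\ge1}w_lv_l^\top+\xi$, with $\xi$ a standard Gaussian matrix. This background can be written as $r^{-1/2}\sum_lZ_l$, where
$$Z_l=\sqrt r\,w_lv_l^\top+\xi_l$$
and the $\xi_l$ are independent standard Gaussian matrices.

We reveal every $Z_l$ and the absolute values of the entries of $V$. At cost $o(1)$, we also condition each $g_l$ on $|g_l|\le2\sqrt n$. Let $\mathcal F_l$ be generated by the absolute values, $y$, and $Z_1,\dots,Z_l$. The observations in $\mathcal F_m$ have the same law for both $h$. It remains to show that for each $l>m$, the law of $Z_l$ given $\mathcal F_{l-1}$ is within expected distance $o(1)$ of pure noise.

*Step 3: information decays along the chain.* For a small constant $c$, let
$$\Psi_l=\mathbb E\big[\exp(c\langle g_l,g_l^*\rangle^2/n)\,\big|\,\mathcal F_l\big],$$
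where $g_l$ and $g_l^*$ are independent draws from the posterior given $\mathcal F_l$.

Condition on $\mathcal F_{l-1}$. Then $g_{l-1}$, $g_l$ and the signs of $v_l$ are independent, and the last two have their prior laws. Let $\mathbb E^*$ average over two independent draws $\theta,\theta^*$ of $(g_{l-1},g_l,v_l)$.

The product $\langle w_l,w_l^*\rangle$ is a bounded multiple of $\langle g_{l-1},g_{l-1}^*\rangle$ plus three terms that involve $g_l$ or $g_l^*$. Given $g_{l-1}$ and $g_{l-1}^*$, each of these three terms is sub-Gaussian with variance proxy $O(n)$. So for small constants $c,c'$,
$$\mathbb E^*e^{2c\langle g_l,g_l^*\rangle^2/n}\le2,\qquad\mathbb E^*e^{c'\langle w_l,w_l^*\rangle^2/n}\le2\Psi_{l-1}. \tag{7}$$

Let $\mathbb E_0$ denote expectation when $Z_l$ is pure noise, and let $\Lambda_\theta$ be the likelihood ratio of $Z_l$ given $\theta$. The true conditional law of $Z_l$ has density $\Lambda=\mathbb E^*\Lambda_\theta$, and
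$$\mathbb E_0\Lambda_\theta\Lambda_{\theta^*}=\exp\big(r\langle w_l,w_l^*\rangle\langle v_l,v_l^*\rangle\big).$$
Averaging over the signs bounds this by $\exp(C\langle w_l,w_l^*\rangle^2/d)$. Bayes' formula gives $\Lambda^2\Psi_l=\mathbb E^*[\Lambda_\theta\Lambda_{\theta^*}e^{c\langle g_l,g_l^*\rangle^2/n}]$. Since $n/d\to0$, Jensen's inequality, Cauchy–Schwarz and (7) yield
$$\mathbb E_0\Lambda^2\le(2\Psi_{l-1})^{Cn/d},\qquad\mathbb E_0[\Lambda^2\Psi_l]\le2(2\Psi_{l-1})^{Cn/d}. \tag{8}$$

Under the true law, $\Lambda<1/d$ has probability at most $1/d$, and $\Lambda\Psi_l$ has mean $\mathbb E_0[\Lambda^2\Psi_l]$. By Markov's inequality, with probability at least $1-2/d$,
$$\log\Psi_l\le3\log d+(Cn/d)\log\Psi_{l-1}.$$
We have $\log\Psi_0=O(n)$ and $n(n/d)^m=O(1)$. So with probability $1-o(1)$, $\log\Psi_l=O(\log d)$ for all $m\le l\le r$. For $l>m$, the first bound in (8) then gives $\chi^2=\mathbb E_0\Lambda^2-1=o(1)$. Summing the conditional distances over the $r-m$ remaining layers proves the lemma. ∎

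To prove (b), fix any $i$, and consider the two experiments that install $P_0$ or $P_1$ at $i$. Their graphs differ. So the two laws of the summary and data must be at distance at least $1/2$. Lemma 6.2 simulates each experiment from $(\omega_i,U_i)$, with error $0.01+o(1)$.

Now replace $U_i$ by $\alpha ZV^*+\xi$, where $V^*$ is an independent copy of $V_i$ and $\xi$ is fresh noise. This draws $U_i$ from its law given $Z$ alone. By Pinsker's inequality, it moves each simulated experiment by at most $\sqrt{\iota_i/2}+o(1)$.

Apply Lemma 6.2 again, with $V^*$ in place of $V_i$. Up to error $0.01+o(1)$, the samples of $(y_i,z)$ now have precision $P_h[V^*]$ and are independent of $(S,\mathbf V)$. The summary and the other probes are generated from these samples by a kernel that does not depend on $h$. By Lemma 6.3, the resulting experiments are at distance $o(1)$. Altogether,
$$\tfrac12\le0.04+2\sqrt{\iota_i/2}+o(1).$$
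So $\iota_i\ge0.1$ for every $i$ when $p$ is large. Lemma 6.1 gives $M\ge d^2/(20\rho^2N)$, which proves (b). ∎

## 7. CONCLUSION

Rapid change localization depends on remembering the old network, and the memory required is inversely proportional to the latency. Rounded residual vectors attain the optimal size $\Theta(p^2\log p/n)$ for $n\le p^{1/2-\varepsilon}$. They are within a factor $\log p$ of optimal up to $p^{1-\varepsilon}$, for edge strengths below a constant that depends on $\varepsilon$. We have not closed this last logarithmic gap, optimized the dependence on $\Delta$, $\sigma$ and $\kappa$, or tested the algorithm numerically. It also remains open whether less memory suffices when each row of the change is exactly sparse.
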